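# Masked Forecastability Training Minimizes Evaluation-Scale Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be fine-tuned so that its worst failure among $N$ deployment tasks is easier to forecast from the top $k$ of $M\ll N$ evaluation scores. Schwarzer and Niekum (2026a) do this by descending the forecast error through an *improving-only mask*, which discards gradient terms that would raise a risk score. We ask what the masked update optimizes. We show that it is a positive combination of gradients of risk quantiles. For every continuous score distribution with finite mean, quantiles rarer than one in $M\log^3(N/M)$ receive only an $O_k(1/\log(N/M))$ share of the weight. When training preserves the shape of the score distribution, it is exactly gradient descent on a single quantile, up to a change of speed. For log-linear tails this is the score exceeded by one task in $\Theta(M/k)$, however large $N$ is. For the worst-rank loss, the constant tends to $e^3$ as $k$ grows. As a consequence, in a linear model with a rare failure mode, masked training can send the forecast to $-\infty$ while the deployment maximum goes to $+\infty$. Detaching the evaluation scores moves the optimized quantile to deployment scale.

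## 1. Introduction

An evaluation set is usually too small to contain the worst task that a model will meet in deployment. Jones et al. (2025) forecast the risk of that task by fitting a line to the highest evaluation scores. Schwarzer and Niekum (2026a) then train the model to make this forecast accurate. Since a model can become predictable by becoming worse, they keep a task's gradient only when following it would lower that task's risk.

The masked update is no longer the gradient of the forecast error, and their experiments suggest that it does something else. In a password game it lowers the worst leak probability by about forty orders of magnitude, as much as direct risk minimization does. In a gridworld its improvement of the uncalibrated forecast is about the same as that of direct risk minimization. What, then, does masked training optimize?

We show that it minimizes risk at the scale of the *evaluation* set. The mechanism is leverage. The unmasked gradient tilts the fitted line by pushing some evaluation scores up and others down. These opposing forces grow with the extrapolation distance $\log(N/M)$, relative to the force on the deployment scores. The mask deletes the upward forces. What remains is mostly a downward push on tasks that the evaluation already sees.

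Three theorems make this precise. Theorem 1 writes the masked update as a mixture of quantile gradients, which reduces to one quantile when the shape of the distribution is fixed. Theorem 2 bounds the weight on deployment-scale quantiles with no assumption on tail shape. Theorem 3 locates the optimized quantile for log-linear tails. We then give three linear models in which the mask makes forecast error diverge. In the last, it amplifies the hidden failure mode that the loss was designed to remove.

## 2. Related work

**Evaluation-aware training.** Deshmukh et al. (2025) train policies to be easier to evaluate. The loss and mask studied here are due to Schwarzer and Niekum (2026a), whose theory describes the forecast error of a fixed model. Their revision (2026b) observes that shared parameters can raise a masked score and that compressing the tail reduces the loss. It also adds an alternative constraint, which we do not study. Both versions distinguish the method from tail-risk minimization. To our knowledge, the objective of the masked update has not been identified before.

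**Modified gradients.** Dropping part of a gradient can cause divergence in linear models (Baird, 1995), and stop-gradients can produce arbitrary vector fields (Balduzzi et al., 2020). Shen et al. (2026) study stationary points of such updates. Jesson et al. (2023) find an objective behind policy updates that keep only positive advantages. We ask the analogous question for a mask that depends on the order statistics of two samples.

**Quantile objectives.** The gradient of a quantile is a conditional expectation of score gradients (Gourieroux et al., 2000; Hong, 2009). Theorem 1 rests on this known identity. Parmas et al. (2026) optimize order statistics with weights chosen by the user, whereas our weights are produced by the mask and must be determined. The threshold in Proposition 4 parallels the existence condition for minimum value-at-risk portfolios (Alexander and Baptista, 2002).

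**Least-squares tail fits.** Schultze and Steinebach (1996) and Csörgő and Viharos (1997) establish consistency and asymptotic normality of these estimators. Our results concern their derivatives with respect to the data.

## 3. Background: the forecast and the mask

### 3.1. The forecastability loss

Fix $2\le k<M<N$ and put $R=(N+1)/(M+1)$. A task $x$ has risk score $f(x;\theta)$. We assume throughout that the score distribution $F_\theta$ has no atoms and has a finite mean. Its tail-quantile curve is $q_\theta(y)=F_\theta^{-1}(1-e^{-y})$. The *depth* of a task is $y(x)=-\log(1-F_\theta(f(x;\theta)))$, which has law $\mathrm{Exp}(1)$. One task in $n$ has depth at least $\log n$.

Draw $M$ fit (evaluation) tasks and $N$ deployment tasks independently. Let $X_1>X_2>\cdots$ and $Y_1>Y_2>\cdots$ be their scores, and let $X=(X_1,\dots,X_k)$ have mean $\bar X$. For $i\le k$ and for the extrapolated ranks $1\le j<R$, define

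$$a_i=\tfrac1k\log k!-\log i,\qquad c_j=\tfrac1k\log k!+\log(R/j).$$

Then $\sum_i a_i=0$ and $c_j\ge\frac12\log k$. Write $|\cdot|$ for the Euclidean norm. With Weibull plotting positions, the Gumbel-tail forecast of $Y_j$ is

$$\widehat Q_j=\bar X+c_j\,s(X),\qquad s=\frac BA,\qquad A=\langle a,X\rangle,\qquad B=|X-\bar X\mathbf 1|^2 .$$

The forecastability loss is $\mathcal L=\frac12\sum_j w_jr_j^2$, where $r_j=\widehat Q_j-Y_j$. The weights are nonnegative, sum to one, and have $w_1>0$. We call two choices *standard*: the *worst-rank* weights $w_1=1$, and the *log-uniform* weights of Schwarzer and Niekum, which we take to be $w_j\propto\log(1+1/j)$.

### 3.2. The improving-only mask

Put $v=\nabla s(X)$, $\bar r=\sum_jw_jr_j$ and $D=\sum_jw_jc_jr_j$. Then

$$\frac{\partial\mathcal L}{\partial X_i}=\frac{\bar r}{k}+Dv_i,\qquad \frac{\partial\mathcal L}{\partial Y_j}=-w_jr_j, \tag{1}$$

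and all other scores have derivative zero. The mask replaces each derivative by its positive part, which we call the *pressure* $h(x)$ on that task. The expected masked gradient and the *masked flow* are

$$G(\theta)=\mathbb E\sum_x h(x)\nabla_\theta f(x;\theta),\qquad \dot\theta=-G(\theta),$$

where the sum runs over all $M+N$ tasks. The *unmasked flow* is gradient flow on $\mathbb E\mathcal L$.

Define the total pressure $\beta$ and its distribution $\Pi$ over depths by

$$\beta=\mathbb E\sum_xh(x),\qquad \Pi(I)=\frac1\beta\,\mathbb E\sum_xh(x)\,\mathbf 1\{y(x)\in I\}.$$

Both depend on the model only through $F_\theta$.

## 4. Theory: what the masked update descends

We first identify the direction of the update, and then ask which depths it weights. Proofs are in the appendices.

Call a model *regular* if its scores have finite variance and both $f(x;\theta)$ and $q_\theta(y)$ are $C^1$ in $\theta$. We also require their gradients to be bounded, locally in $\theta$, by square-integrable functions of $x$ and of $y\sim\mathrm{Exp}(1)$ respectively.

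**Theorem 1 (quantile descent).** *For every regular model,*

$$G(\theta)=\beta\int\nabla_\theta q_\theta(y)\,\Pi(dy).$$

*Suppose in addition that $q_\theta(y)=\mu(\theta)+\sigma(\theta)\zeta(y)$, with $\sigma>0$ and $\zeta$ continuous and strictly increasing. Then there are constants $\beta_0,\ell_0>0$ and a depth $y_*$, none depending on $\theta$ or on the parametrization, such that*

$$G(\theta)=\beta_0\,\sigma(\theta)\,\nabla_\theta q_\theta(y_*),\qquad \mathbb E\mathcal L=\ell_0\,\sigma(\theta)^2 .$$

In the second case, the unmasked flow shrinks $\sigma$. The masked flow instead follows the path of gradient descent on the risk quantile $q_\theta(y_*)$. The forecaster affects this path only through the number $y_*$.

The equivalence also holds at equilibria of regularized training. A point is stationary for $G+\lambda\nabla\mathcal L_{\rm reg}$ exactly when it is stationary for $q_\theta(y_*)+\lambda'\mathcal L_{\rm reg}$, where $\lambda'$ is the value of $\lambda/(\beta_0\sigma)$ at that point.

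When the shape changes during training, so does $\Pi$. The next bound holds at every step regardless.

**Theorem 2 (deployment-scale tasks receive a vanishing share).** *For every $k$ there is a constant $C_k$ such that, for all $M$, $N$, weights and score distributions, and all $n\in[M,N]$,*

$$\Pi\big([\log n,\infty)\big)\le C_k\left(\frac1{\sum_jw_jc_j}+\frac{c_1}{w_1}\cdot\frac Mn\right).$$

*For standard weights, tasks rarer than one in $M\log^3R$ therefore receive an $O_k(1/\log R)$ share of the pressure. Exponential scores attain this order under the worst-rank loss.*

Our constant $C_k$ is large, but the imbalance is already present at practical sizes. Both experiments of Schwarzer and Niekum (2026a) have $k=10$ and $R\approx19.8$.

**Proposition 1.** *For the worst-rank loss with $k=10$ and $R\ge17$, more than half of the pressure falls on the fit set in every batch with nonzero loss.*

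For the log-linear tails that the forecaster assumes, we can locate $y_*$. Define

$$W=\min\Big\{\sqrt k,\ \sum_j\frac{w_j}{w_1\sqrt j}\Big\},\qquad \Lambda=\frac{\mathbb E\sum_jw_jc_j|r_j|}{\mathbb E|D|}.$$

The ratio $\Lambda$ measures cancellation between the errors at different ranks.

**Theorem 3 (the optimized quantile).** *If $\zeta(y)=y$, then $1\le\Lambda\le CW$ and*

$$\Big|\,y_*-\log\frac Mk-3-\frac e2(\Lambda-1)\Big|\le\frac{CW^2}{\log k},$$

*where $C$ is an absolute constant. For the worst-rank loss, uniformly in $M$ and $N$,*

$$e^{y_*}=\big(e^3+O(1/\log k)\big)\frac Mk .$$

For log-uniform weights, $W\le(\log2)^{-1}\sum_jj^{-3/2}<4$, so $e^{y_*}=\Theta(M/k)$ with absolute constants. Since $W\le\sqrt k$ always, no choice of weights can make $e^{y_*}/M$ unbounded as $N$ grows with $k$ fixed.

For large $k$, then, masked training to forecast the single worst deployment task minimizes the quantile found near rank $k/20$ of the evaluation set.

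## 5. Method: moving the pressure to deployment scale

The excess pressure comes from the fit side of (1). We can remove it by detaching the fit scores, that is, by setting their pressure to zero. Define $\beta$ and $\Pi$ as before from the remaining pressure.

**Proposition 2.** *With the worst-rank loss and detached fit scores, Theorem 1 still holds. For every score distribution and every $n\ge1$,*

$$\Pi\big([\log n,\infty)\big)\ge1-e^{-N/n}.$$

*For log-linear tails, $y_*>\log N$.*

At $n=\sqrt{MN}$, the share of pressure on tasks rarer than one in $n$ now tends to one as $R\to\infty$. Under the original mask it tends to zero. Detaching changes which risk is minimized. It does not restore descent on forecast error.

## 6. Solvable models

A rule that lowers one quantile may lower or raise the others, depending on how tasks share parameters. We give three examples, each linear in $\theta$.

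### 6.1. A log-linear tail

**Proposition 3.** *Let $Z\sim\mathrm{Exp}(1)$ and let $y_*$ be as in Theorem 3. Fix any $y_c>y_*$, put $b=(y_c-y_*)/2$, and consider*

$$f=b\,\theta_1+(Z-y_*-b)\,\theta_2,\qquad\theta_2(0)>0 .$$

*The unmasked flow sends $\mathbb E\mathcal L$ to zero. Under the masked flow, $\mathbb E\mathcal L$ grows exponentially, every score of depth below $y_c$ tends to $-\infty$, and every score of depth above $y_c$ tends to $+\infty$.*

The tail is exactly log-linear throughout, and the model has a bias parameter that could lower all scores at once. For standard weights, Theorem 3 allows $y_c=\log\sqrt{MN}$ once $R$ exceeds an absolute constant. All $M$ evaluation scores then improve with probability at least $1-\sqrt{M/N}$. The deployment maximum diverges with probability at least $1-e^{-\sqrt{N/M}}$.

### 6.2. Gaussian features

Let $f=f_0+\langle\phi,\theta\rangle$, where $f_0\sim\mathcal N(0,\sigma_0^2)$ and $\phi\sim\mathcal N(\bar\phi,\Sigma)$ are independent, $\sigma_0>0$ and $\Sigma\succ0$. Theorem 1 applies with $\zeta$ the standard normal tail-quantile curve. Put $z_*=\zeta(y_*)$ and $\kappa=(\bar\phi^\top\Sigma^{-1}\bar\phi)^{1/2}$.

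**Proposition 4.** *Assume $z_*>0$. From every initialization, the masked flow satisfies*

$$\frac{\mathbb E\mathcal L}{\min_\theta\mathbb E\mathcal L}\longrightarrow\begin{cases}(1-\kappa^2/z_*^2)^{-1},&\kappa<z_*,\\ \infty,&\kappa\ge z_*.\end{cases}$$

The number $\kappa$ measures how cheaply the model can lower its mean score by adding spread. The cheaper this is, the less predictable the trained model becomes.

### 6.3. A hidden failure mode

Let a task be *rare* with probability $\epsilon$ and *common* otherwise. Common tasks score $\mu_0+Z$ and rare tasks score $\mu_1+Z$. Here $Z\sim\mathrm{Exp}(1)$ is independent of the type, and $\mu_i=\langle\phi_i,\theta\rangle$ for fixed vectors $\phi_0,\phi_1$. Write $\Delta=\mu_1-\mu_0$ for the gap.

**Proposition 5.** *Use standard weights, and suppose $\langle\phi_0,\phi_1\rangle<|\phi_0|^2$. There is $R_0=R_0(k,\phi_0,\phi_1)$ with the following property. If*

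$$R\ge R_0,\qquad 0<\epsilon\le(MN)^{-1/2},\qquad \Delta(0)\ge\log\sqrt{MN},$$

*then along every solution of the masked flow, $\Delta$ grows exponentially and $\mu_0\to-\infty$. If $\langle\phi_0,\phi_1\rangle<0$, then also $\mu_1\to+\infty$.*

The first hypothesis holds for any two distinct feature vectors of equal length. Take $\epsilon=3/N$, close to the rate in the experiments of Schwarzer and Niekum. With probability approaching $1-e^{-3}\approx0.95$ as $R$ grows, the rare mode appears in deployment and is absent from the fit set. On this event, any negative inner product between the features makes the forecast tend to $-\infty$ while the true worst case tends to $+\infty$.

## 7. Discussion

The improving-only mask turns forecastability training into a form of risk minimization, concentrated on quantiles near evaluation scale. This offers an explanation for its large safety gains and for its similarity to direct risk minimization in the gridworld. It is also consistent with improved forecasts, since lowering a quantile can compress the tail. It does not explain why masked training forecasts better than direct risk minimization in the password game.

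Our analysis concerns expected gradients on fresh tasks, and we ran no experiments. We measure errors in score space, as in the gridworld, whereas the password game uses log-probabilities. The limit $e^3$ is asymptotic in $k$ and should not be read as the value at $k=10$. With several task distributions, the update is a sum of terms to which Theorems 1 and 2 apply separately, but the sum need not descend one fixed function.

In practice, falling evaluation scores under the mask are not enough to show that the deployment tail is becoming safer or more predictable. Both properties should be checked on held-out sets of deployment size.

## A. The masked gradient

Write $|\cdot|_1$ for the $\ell^1$ norm, $t_\pm=\max(\pm t,0)$, and $\rho=X_1-X_k$.

**Lemma 1.** *In every batch:*

*(a) $A>0$ and $A^2/|a|^2\le B\le8A^2$. Hence $b_1\rho\le s\le b_2\rho$ for positive constants $b_1,b_2$ depending only on $k$.*

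*(b) $\sum_iv_i=0$, $\ 1/|a|\le|v|\le8|a|$, and $\langle v,a\rangle+|a||v|=2$.*

*(c) $\sum_xh(x)\ge\frac12|D|\,|v|_1\ge|D|/(2|a|)$.*

*Proof.* (a) The lower bound on $B$ is Cauchy–Schwarz. For the indicator vector of the first $m$ coordinates, $1\le m<k$, we have $B=m(k-m)/k\ge\frac12$ and

$$A=\frac1k\sum_{i\le m<l\le k}\log\frac li\ \ge\ \frac1{k^2}\sum_{i\le m<l\le k}(l-i)=\frac B2 .$$

So $\sqrt B\le\sqrt8A$ for these vectors. Up to a constant shift, $X$ is a nonnegative combination of them. The inequality extends to $X$ because $A$ is linear and $\sqrt B$ is a seminorm. The bounds on $s$ follow from $\rho^2/2\le B\le k\rho^2$.

(b) We have $v=2(X-\bar X\mathbf 1)/A-Ba/A^2$. Expanding gives $|v|=|a|B/A^2$ and $\langle v,a\rangle=2-|a|^2B/A^2$. Now apply (a).

(c) The derivatives in (1) sum to zero, so the total pressure is half their $\ell^1$ norm. That norm is at least $|Dv+\bar r\mathbf 1/k|_1+|\bar r|\ge|D||v|_1$. ∎

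Given the fit set, $D$ is not almost surely constant, so (c) shows that $\beta>0$.

**Proof of Theorem 1.** We first recall the argument for the quantile sensitivity identity. Let $\chi$ be continuous with compact support, let $\Psi$ be a primitive of $\chi$, and let $Z\sim\mathrm{Exp}(1)$. Differentiating $\mathbb E\Psi(f(x;\theta))=\mathbb E\Psi(q_\theta(Z))$ gives

$$\mathbb E[\chi(f)\nabla f]=\mathbb E[\chi(q_\theta(Z))\nabla q_\theta(Z)]=\mathbb E[\chi(f)\,(\nabla q_\theta)(y(x))].$$

Since $y(x)$ is a function of $f$, this says that $\mathbb E[\nabla f\mid f]=(\nabla q_\theta)(y(x))$.

The pressures are functions of the $M+N$ scores, and they are square-integrable by Lemma 1. The tasks are independent. Conditioning on all scores in the definition of $G$ therefore proves the first formula.

Adding a constant to all scores leaves (1) unchanged, and multiplying them by $\sigma$ multiplies (1) by $\sigma$. In the second case, then, $\Pi$ is fixed, $\beta=\beta_0\sigma$ and $\mathbb E\mathcal L=\ell_0\sigma^2$. Define $y_*$ by $\zeta(y_*)=\int\zeta\,d\Pi$. Then

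$$\int\nabla q_\theta\,d\Pi=\nabla\mu+\zeta(y_*)\nabla\sigma=\nabla q_\theta(y_*).\qquad∎$$

**Proof of Proposition 1.** If $r_1>0$, all pressure is on the fit set. If $r_1<0$, put $g=\mathbf 1/k+c_1v$ and $\nu=\sum_i(g_i)_-$. The fit set receives $\nu|r_1|$ and the deployment set receives $|r_1|$, so we must show that $\nu>1$.

Suppose $\nu\le1$. Then $\sum_i(g_i)_+\le2$, so $\langle g,a\rangle\le2a_1+|a_k|$ and $|g|^2\le5$. Lemma 1(b) gives

$$2c_1=\langle g,a\rangle+|a|\sqrt{|g|^2-1/k}\le2a_1+|a_k|+|a|\sqrt{5-1/k}.$$

Here $c_1=a_1+\log R$. At $k=10$ we have $|a_k|<0.793$, $|a|<2.2$ and $\sqrt{4.9}<2.214$. Thus $2\log R<5.664<2\log17$, a contradiction. ∎

## B. The distribution-free bound

**Setup.** This appendix proves Theorem 2. Constants in $\lesssim$ depend only on $k$. Put $m_1=\sum_jw_jc_j$ and $m_2=\sum_jw_jc_j^2$, so that $m_1^2\le m_2\le c_1^2$. We may assume that $m_1$ exceeds any given constant depending on $k$, since otherwise the theorem is trivial. In particular, $1\le m_1\le m_2$. Define

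$$T=m_2\,\mathbb E\rho+\sum_jw_jc_j\,\mathbb E|Y_j-X_1| .$$

We show that $\beta\gtrsim T$, and then bound the pressure on deep tasks by a small multiple of $T$.

**Step 1: the slope always fluctuates.** Condition on $X_{k+1}$ and on the deployment set, and write $\mathbb E'$ for the conditional expectation. The top $k$ fit scores are then the order statistics of $k$ independent copies of some variable $\xi$. With $\bar\rho=\mathbb E'\rho$, comparison with an independent copy gives $\mathbb E'|\xi-\mathbb E'\xi|\le\bar\rho$. It follows that $\mathbb E'|\bar X-\mathbb E'\bar X|\le\bar\rho$.

By Markov's inequality, some interval of length $4\bar\rho$ has mass at least $\frac12$. Cut it into $l=\lceil8b_2/b_1\rceil$ equal pieces. With probability at least $p=(2l)^{-k}$, all $k$ scores fall in the same piece. On that event $s\le b_1\bar\rho/2$, whereas $\mathbb E's\ge b_1\bar\rho$. Thus $\mathbb E'|s-\mathbb E's|\ge pb_1\bar\rho/2$.

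Since $D=m_2s+m_1\bar X-\sum_jw_jc_jY_j$,

$$2\,\mathbb E'|D|\ge\mathbb E'|D-\mathbb E'D|\ge\Big(\frac{pb_1m_2}2-m_1\Big)\bar\rho\ge\frac{pb_1m_2}4\bar\rho$$

once $m_1\ge4/(pb_1)$. Taking expectations gives $m_2\mathbb E\rho\lesssim\mathbb E|D|$.

**Step 2: the total pressure.** We claim that

$$\mathbb E(X_1-Y_j)_+\le e\,\mathbb E(X_1-X_2)\le e\,\mathbb E\rho. \tag{2}$$

Fix a level $t$ with survival probability $u$. It suffices to bound $\Pr(X_1>t\ge Y_j)$ by $eMu(1-u)^{M-1}=e\Pr(X_1>t\ge X_2)$ and integrate over $t$. The case $u=1$ is trivial.

If $Mu\le1$, use $\Pr(X_1>t)\le Mu$ and $(1-u)^{M-1}\ge1/e$.

If $Mu>1$, put $z=(1-u)/((M-1)u)\in(0,1)$. Since $jM\le N$, Chernoff's bound gives

$$\Pr(Y_j\le t)\le\Pr(\mathrm{Bin}(jM,u)\le j)\le\big[z^{-1}(1-u+uz)^M\big]^j\le\big[eMu(1-u)^{M-1}\big]^j .$$

A probability is at most its $j$th root, so (2) follows.

Next, $\sum_jw_jc_j(Y_j-X_1)\le|D|+m_2s$. Combine this with the identity $|Y_j-X_1|=(Y_j-X_1)+2(X_1-Y_j)_+$, with (2), with Step 1 and with Lemma 1(c). We obtain

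$$T\lesssim\mathbb E|D|+m_2\mathbb E\rho\lesssim\mathbb E|D|\lesssim\beta. \tag{3}$$

**Step 3: pressure on the deployment set.** We have $\widehat Q_j\ge X_k$. Both $c_j$ and $(Y_j-X_1)_+$ are nonincreasing in $j$, so Chebyshev's sum inequality gives

$$\sum_jw_j(Y_j-\widehat Q_j)_+\le\rho+\frac1{m_1}\sum_jw_jc_j(Y_j-X_1)_+ .$$

The expected pressure on the whole deployment set is therefore at most $T/m_1$.

**Step 4: pressure on deep fit tasks.** Let $\mathcal A$ be the event that the top fit task has depth at least $\log n$. Then $\Pr(\mathcal A)\le\delta:=M/n$. By Lemma 1, the pressure on the fit set is at most

$$|\bar r|+|D||v|_1\lesssim\sum_jw_jc_j|r_j|\lesssim m_2\rho+\sum_jw_jc_j|Y_j-X_1| . \tag{4}$$

The right side is an integral over $t$ of weighted indicators of the events

$$\{X_1>t\ge X_k\},\qquad\{X_1>t\ge Y_j\},\qquad\{Y_j>t\ge X_1\}.$$

We show that each such event $\mathcal E$ satisfies

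$$\Pr(\mathcal A\cap\mathcal E)\le k\delta\Pr(\mathcal E)+8\delta\Pr(Y_1>t\ge X_1). \tag{5}$$

For the third event, $\mathcal A$ is increasing in the top fit depth and $\{X_1\le t\}$ is decreasing in it. So $\Pr(\mathcal A\cap\mathcal E)\le\delta\Pr(\mathcal E)$.

For the first two events, suppose first that $u\ge1/M$. Given that exactly $m$ fit scores exceed $t$, with $1\le m<k$, their survival probabilities are uniform on $(0,u)$. Then $\mathcal A$ has conditional probability at most $m/(nu)\le k\delta$, which handles the first event. For the second, use $\Pr(\mathcal A)\le\delta\le2\delta\Pr(X_1>t)$ and independence of the two sets.

If $u<1/M$, then $\Pr(X_1\le t)\ge\frac14$. For both events,

$$\Pr(\mathcal A\cap\mathcal E)\le\min(\delta,Mu)\le\delta\min(1,Nu)\le2\delta\Pr(Y_1>t)\le8\delta\Pr(Y_1>t\ge X_1).$$

This proves (5). Integrating over $t$, the expectation of (4) on $\mathcal A$ is at most a constant times

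$$\delta T+\delta m_2\,\mathbb E(Y_1-X_1)_+\le\delta T\Big(1+\frac{m_2}{w_1c_1}\Big)\lesssim\delta T\,\frac{c_1}{w_1}.$$

Adding Step 3 and dividing by $\beta\gtrsim T$ proves the main inequality.

**Standard weights and sharpness.** For standard weights and large $R$, we have $m_1\gtrsim\log R$ and $c_1/w_1\lesssim\log^2R$. Taking $n=M\log^3R$ gives the stated rate.

For exponential scores and the worst-rank loss, fix $k,M$ and let $N\to\infty$. Then $r_1/c_1\to s-1$ in $L^1$, so $\beta\lesssim c_1\mathbb E|r_1|\lesssim c_1^2$. The deployment maximum has depth above $\log n$ with probability tending to one. Its expected pressure on that event is asymptotic to $c_1\mathbb E(1-s)_+$, and $\mathbb E(1-s)_+>0$ by Lemma 1(a). Its share is thus at least of order $1/\log R$. ∎

## C. The optimized quantile for log-linear tails

**Setup.** This appendix proves Theorem 3. We may take the scores to be $\mathrm{Exp}(1)$, so that score equals depth and $y_*=\int y\,d\Pi$. Write $\|\cdot\|_p$ for the $L^p$ norm. Constants in $\lesssim$ are now absolute, apart from dependence on a fixed $p$. We keep the notation $m_1,m_2$, and put

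$$\bar y=\log(M+1)-\tfrac1k\log k!=\log(M/k)+1+O(\log k/k).$$

Since $a_i=\log(k/i)-1+O(\log k/k)$, comparison with integrals gives, up to errors $O(\log^2k/k)$,

$$\frac1k\sum_ia_i^2=1,\qquad\frac1k\sum_i(a_i)_+=\frac1e,\qquad\frac1k\sum_i(a_i)_+^2=\frac2e. \tag{6}$$

In particular, $|a|^2\asymp k$ for all $k\ge2$. Also $|a_i|\le1+\log(k/i)$.

**Step 1: linearization.** By the representation of Rényi (1953), $X_i=\sum_{l=i}^ME_l/l$ with independent $E_l\sim\mathrm{Exp}(1)$, and similarly for $Y_j$. Let $\varepsilon=X-\bar y\mathbf 1-a$. The Marcinkiewicz–Zygmund bound $\|\sum_lt_l(E_l-1)\|_p\lesssim|t|$ gives

$$\|\varepsilon_i\|_p\lesssim i^{-1/2},\qquad\|Y_j-\bar y-c_j\|_p\lesssim j^{-1/2}. \tag{7}$$

Hence $d:=|\varepsilon|$ satisfies $\|d\|_p\lesssim\sqrt{\log k}$.

Put $v^0=a/|a|^2$, and let $\varepsilon^\perp$ be the part of $\varepsilon$ orthogonal to $\mathbf 1$ and $a$. Then

$$s=1+\langle v^0,\varepsilon\rangle+\frac{|\varepsilon^\perp|^2}A,\qquad\frac{|\varepsilon^\perp|^2}A\lesssim\frac{d^2+d^3}k,\qquad|v-v^0|\lesssim\frac{d+d^3}k. \tag{8}$$

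The identity follows from $B=A^2/|a|^2+|\varepsilon^\perp|^2$. If $d\le|a|/2$, both bounds follow because $A\ge|a|^2/2$ and both $A$ and $B$ equal $|a|^2(1+O(d/|a|))$. If $d>|a|/2$, Lemma 1 gives $|\varepsilon^\perp|^2/A\le d\sqrt B/A\le\sqrt8\,d$ and $|v-v^0|\lesssim|a|$. Both are then $\lesssim d^3/k$.

Minkowski's inequality and (7) bound the $L^2$ norms of $\langle v^0,\varepsilon\rangle$ and $\bar X-\bar y$ by $O(k^{-1/2})$. By (8), the same bound holds for $s-1$. Therefore

$$\|r_j\|_2\lesssim c_j/\sqrt k+1/\sqrt j. \tag{9}$$

**Step 2: the size of $D$.** The spacing $Y_1-Y_2$ is $\mathrm{Exp}(1)$ and independent of $(X,Y_2,Y_3,\dots)$. It enters $D$ with coefficient $-w_1c_1$. So $\mathbb E|D|\gtrsim w_1c_1$.

For a second bound, write $X-X_k\mathbf 1=\Gamma U$, where $\Gamma=E_1+\dots+E_{k-1}$. The variable $\Gamma$ is independent of $(U,X_k,Y)$, and its density is $O(k^{-1/2})$. Given these other variables, $D$ is affine in $\Gamma$ with slope at least $m_2s(U)$. Thus

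$$\mathbb E|D|\gtrsim\sqrt k\,m_2\,\mathbb Es(U)=\frac{\sqrt k\,m_2}{k-1}\,\mathbb Es(X)\ge\frac{m_2}{\sqrt k}.$$

The last step uses $\mathbb Es\ge\mathbb EA/|a|^2\ge1$. This holds because $A$ is a positive combination of spacings and $\mathbb E(X_i-X_{i+1})=1/i\ge a_i-a_{i+1}$.

Let $K=\sum_jw_jc_j\|r_j\|_2$. The sum $\sum_jw_jc_j/\sqrt j$ is at most $c_1\sum_jw_j/\sqrt j$, and it is also at most $m_1\lesssim m_2$. Combining (9), the two lower bounds, and $c_j\ge\frac12\log k$,

$$\|D\|_2\le K\lesssim W\,\mathbb E|D|,\qquad\sum_jw_j\|r_j\|_2\le\frac{2K}{\log k}. \tag{10}$$

This proves $\Lambda\lesssim W$. The triangle inequality gives $\Lambda\ge1$.

We also need $\beta\gtrsim\mathbb E|D|$ with an absolute constant. For bounded $k$ this is Lemma 1(c). For large $k$, (6), (8) and Markov's inequality show that $|v|_1\ge|v^0|_1-\sqrt k|v-v^0|\ge\frac12$ outside an event of probability $O(k^{-2})$. By (10) and $W\le\sqrt k$, that event contributes an $O(k^{-1/2})$ fraction of $\mathbb E|D|$. Lemma 1(c) again gives the claim.

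**Step 3: mass and first moment.** Let $h^{\rm fit}\in\mathbb R^k$ be the fit pressures, and put $h^0=(Dv^0)_+$. By (1),

$$|h^{\rm fit}-h^0|\le|\bar r|/\sqrt k+|D||v-v^0|.$$

We also have $|X-\bar y\mathbf 1|\le|a|+d$ and $|\langle h^0,\varepsilon\rangle|\le|D|d/|a|$. Cauchy–Schwarz with (8) and (10) now gives

$$\mathbb E\big|\langle h^{\rm fit}-h^0,\mathbf 1\rangle\big|+\mathbb E\big|\langle h^{\rm fit},X-\bar y\mathbf 1\rangle-\langle h^0,a\rangle\big|\lesssim\frac K{\log k}+\frac{K\log^{3/2}k}{\sqrt k}\lesssim\frac K{\log k}.$$

By (6), up to errors $O(|D|\log^2k/k)$,

$$\langle h^0,\mathbf 1\rangle=\frac{|D|}e,\qquad\langle h^0,a\rangle=\frac2eD_+-\Big(1-\frac2e\Big)D_-=\frac2e|D|-D_- .$$

The expected deployment pressure is $O(K/\log k)$ by (10). By (7), its first moment about $\bar y$ is $\mathbb E\sum_jw_jc_j(r_j)_-+O(K/\log k)$. Finally,

$$\sum_jw_jc_j(r_j)_--D_-=\frac12\Big(\sum_jw_jc_j|r_j|-|D|\Big).$$

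Adding the fit and deployment contributions,

$$\frac\beta{\mathbb E|D|}=\frac1e+O\Big(\frac W{\log k}\Big),\qquad\frac{\beta\,(y_*-\bar y)}{\mathbb E|D|}=\frac2e+\frac{\Lambda-1}2+O\Big(\frac W{\log k}\Big).$$

Multiply the first equation by $2+\frac e2(\Lambda-1)$, which is $O(W)$, and subtract it from the second. Since $\beta\gtrsim\mathbb E|D|$,

$$y_*-\bar y=2+\tfrac e2(\Lambda-1)+O(W^2/\log k).$$

Substituting $\bar y$ proves the theorem. For the worst-rank loss, $\Lambda=W=1$. ∎

## D. Proofs for the method and the models

**Proof of Proposition 2.** Take two support points $t_1<t_2$. With positive probability, all fit scores are close to $t_1$ and some deployment score is close to $t_2$. Lemma 1(a) then gives $Y_1>\widehat Q_1$, so $\beta>0$. The remaining pressure is still shift-invariant and homogeneous, so the proof of Theorem 1 applies.

Relative to the law of the depth of $Y_1$, the measure $\Pi$ has density proportional to $\mathbb E(q_\theta(y)-\widehat Q_1)_+$. This is nondecreasing in $y$, so $\Pi$ stochastically dominates that law. The depth of $Y_1$ exceeds $\log n$ with probability $1-(1-1/n)^N\ge1-e^{-N/n}$, and its mean is $\sum_{l\le N}1/l>\log N$. ∎

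**Proof of Proposition 3.** Here $\sigma=\theta_2$, so the unmasked flow has $\dot\theta_2=-2\ell_0\theta_2$. Since $\nabla q_\theta(y_*)=(b,-b)$, Theorem 1 gives $\dot\theta=\beta_0b\,\theta_2\cdot(-1,1)$ for the masked flow. Hence $\theta_2(t)=\theta_2(0)e^{\beta_0bt}$ and $\dot f=\beta_0b\,\theta_2\,(Z-y_c)$. The depth of a task is $Z$, so the claims follow. ∎

**Proof of Proposition 4.** We have $\sigma^2=\sigma_0^2+\theta^\top\Sigma\theta$, and $V(\theta):=q_\theta(y_*)=\langle\bar\phi,\theta\rangle+z_*\sigma$ is strictly convex. The masked flow is gradient flow on $V$ at speed $\beta_0\sigma\ge\beta_0\sigma_0$. Its vector field grows at most linearly, so it exists for all time, and convexity gives $V(\theta(t))\to\inf V$.

A critical point satisfies $z_*\Sigma\theta=-\sigma\bar\phi$, which forces $\sigma^2(1-\kappa^2/z_*^2)=\sigma_0^2$. If $\kappa<z_*$, then $V$ is coercive and the flow converges to its minimizer. If $\kappa\ge z_*$, there is no minimizer. The flow then has no finite limit point, so $\sigma\to\infty$. In both cases the loss ratio is $\sigma^2/\sigma_0^2$. ∎

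**Proof of Proposition 5.** Let $p$ be the share of expected pressure on rare tasks. Directly from the definition of $G$,

$$\dot\theta=-\beta\big((1-p)\phi_0+p\phi_1\big).$$

By Lemma 1 and dominated convergence, this field is continuous and grows at most linearly. So solutions exist for all time.

While $\Delta\ge\log\sqrt{MN}$, every rare task has survival probability at most $\epsilon+e^{-\Delta}\le2/\sqrt{MN}$. Theorem 2 with $n=\sqrt{MN}/2$ gives $p=O_k(1/\log R)$, uniformly in $\Delta$ and $\epsilon$. Therefore

$$\frac{\dot\mu_0}\beta=-|\phi_0|^2+O(p),\qquad\frac{\dot\mu_1}\beta=-\langle\phi_0,\phi_1\rangle+O(p),$$

with constants depending on $\phi_0,\phi_1$. The hypothesis implies $\phi_0\ne0$. For large $R$ there is thus $\eta>0$ with $\dot\Delta\ge\eta\beta$ and $\dot\mu_0\le-\eta\beta$. If $\langle\phi_0,\phi_1\rangle<0$, we can also ensure $\dot\mu_1\ge\eta\beta$. In particular, the condition on $\Delta$ persists.

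It remains to bound $\beta$ from below. Consider the event that every fit task is common with $Z\le\frac12$ and some deployment task is rare. Its probability is positive and independent of $\theta$. On it, $Y_1-X_1\ge\Delta-\frac12\ge\Delta/2$. By (3), $\beta\ge\eta'\Delta$ for some $\eta'>0$ independent of $\theta$. Hence $\dot\Delta\ge\eta\eta'\Delta$ and $\int_0^\infty\beta\,dt=\infty$, which gives all three conclusions. ∎
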